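\documentclass[aps,twocolumn,nofootinbib,floatfix]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\bw}{{\bm{w}}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\aeq}{\alpha_{\rm eq}}
\newcommand{\pRS}{\phi_{\rm RS}}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Coexistence Alone Fixes the First-Order Jump in a Quantum Perceptron with Periodic Readout}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A quantum perceptron with a square-wave readout can pass abruptly from poor to good generalization as its training set grows. Within replica-symmetric theory, Benatti, Gharahi, Gramegna, Mancini and Parisi proved that two coexisting nondegenerate maxima of the potential produce a first-order transition. Their proof goes through a heat equation and a Fisher-information formula. We give a proof that needs neither, and compares only the values of the potential at its maximizers. It recovers the whole theorem, uses nondegeneracy only to continue the maxima as smooth branches, and expresses the jump in the slope of the free entropy as an elementary function of the load and the two overlaps. A separate short argument shows that coexistence does occur, with a discontinuous drop of the generalization error, at every readout frequency $\lambda\geq2.4$.
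\end{abstract}

\maketitle

\section{Introduction}
Discontinuous learning curves are a familiar feature of the statistical mechanics of neural networks~\cite{Gyorgyi1990,Schwarze1993,Engel2001}. Periodic activations, which arise naturally from parametrized quantum circuits~\cite{Schuld2021}, have been studied by the same methods for their storage capacity~\cite{Storage} and for their algorithmic hardness~\cite{Benedetti2025}. Recently, Benatti \emph{et al.}~\cite{Source} derived the replica-symmetric (RS) learning curves of a spherical perceptron with such a readout, and found numerically that they jump when the frequency exceeds $\lambda_c\simeq1.944$. Their Theorem~1 establishes that the transition is of first order whenever two nondegenerate global maxima of the RS potential coexist.

The analytic work behind that theorem is to show that the entropy of a label decreases strictly with the teacher-student overlap. In Ref.~\cite{Source} this takes a heat equation, a Gaussian integration by parts and a symmetrization, which turn the derivative of the entropy into a Fisher information (Propositions~5 and~6 there). The closest earlier argument is that of Barbier \emph{et al.} for generalized linear models~\cite[Appendix~A.2]{Barbier2019}. It shows that the optimal overlap is nondecreasing in the load, and is unique exactly where the free entropy is differentiable. It also rests on strict monotonicity of the channel term (Proposition~21 there), combined with an envelope theorem~\cite{Milgrom2002}.

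Here we show that this monotonicity is not needed. The other term of the potential, which measures volume on the sphere, is an elementary monotone function, and it carries all the required information. We obtain (i) a short proof of Theorem~1 of Ref.~\cite{Source}, under weaker hypotheses; (ii) a closed formula for the jump; (iii) as a complement, a proof that a transition exists for all $\lambda\geq2.4$. The tools are classical. Comparing two optimizers in each other's problems is the basic step in the theory of penalty methods~\cite{Luenberger2008} and of envelope theorems~\cite{Danskin1966,Milgrom2002}, and the formula in (ii) is the counterpart of the latent-heat relation $\Delta E=T\Delta S$.

\section{Model}
In the circuit of Ref.~\cite{Source}, $N$ qubits encode a pattern $\bx\in\{\pm1\}^N$ and control a rotation of one further qubit. The rotation angle is $\lambda h$, where $\lambda>0$ is the readout frequency, $h=\bw\cdot\bx/\sqrt N$, and the weights satisfy $\|\bw\|^2=N$. The measured expectation value is $\sin(\lambda h)$, and its sign
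\begin{equation}
s_\lambda(h)=\operatorname{sgn}\bigl(\sin(\lambda h)\bigr)
\end{equation}
is the predicted label.

\section{Teacher-student setting}
A teacher $\bw^*$, uniform on the sphere, labels $P=\alpha N$ independent uniform patterns; $\alpha\geq0$ is called the \emph{load}. A \emph{Gibbs student} $\bw$ is sampled uniformly among the weights that reproduce these labels. One is interested in three quantities as $N\to\infty$: the overlap $r=\bw\cdot\bw^*/N$, the probability that student and teacher disagree on a new pattern, and the \emph{free entropy}, i.e., $N^{-1}$ times the mean logarithm of the fraction of compatible weights~\cite{Engel2001}.

\section{Replica-symmetric solution}
We take the RS predictions of Ref.~\cite{Source} for these quantities as definitions. Like the theorem being reproved, all our results concern the resulting one-dimensional variational problem. The frequency $\lambda>0$ is fixed and omitted from the notation.

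Let $t,z$ be independent standard normal variables, let $H_2(p)=-p\ln p-(1-p)\ln(1-p)$, and for $0\leq r<1$ put
\begin{align}
\psi(r,t)&=\PP_z\bigl[\sin\lambda(\sqrt r\,t+\sqrt{1-r}\,z)>0\bigr],\label{eq:psi}\\
S(r)&=\E_t\,H_2\bigl(\psi(r,t)\bigr),\label{eq:S}\\
G(r)&=-\tfrac12\bigl[\ln(1-r)+r\bigr].\label{eq:G}
\end{align}
The RS potential and free entropy are
\begin{align}
\F(r;\alpha)&=-G(r)-\alpha S(r),\label{eq:F}\\
\pRS(\alpha)&=\max_{0\leq r<1}\F(r;\alpha).
\end{align}
By a \emph{maximizer} we always mean a global maximizer of $\F(\cdot\,;\alpha)$. It represents the equilibrium overlap, and the associated generalization error is
\begin{equation}
\varepsilon(r)=2\,\E_t\bigl[\psi(r,t)\bigl(1-\psi(r,t)\bigr)\bigr].
\label{eq:eps}
\end{equation}
The label entropy $S$, written $-2\mathcal I_\lambda$ in Ref.~\cite{Source}, takes values in $[0,\ln2]$. The geometric cost $G$ increases strictly from $G(0)=0$ to $+\infty$, because $G'(r)=r/[2(1-r)]$.

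\section{Results}
\emph{Sign and size of the jump.}---Suppose that $r_-<r_+$ are both maximizers at a load $\aeq$. The potential has the same value at the two points, so
\begin{equation}
\aeq\bigl[S(r_-)-S(r_+)\bigr]=G(r_+)-G(r_-)>0.
\label{eq:tie}
\end{equation}
The better aligned phase has the larger geometric cost, and can therefore tie with the other only if its label entropy is smaller. This one line replaces both the heat equation and the Fisher-information formula. It also evaluates the entropy drop,
\begin{equation}
S(r_-)-S(r_+)=\frac{1}{2\aeq}\Bigl[\ln\frac{1-r_-}{1-r_+}-(r_+-r_-)\Bigr],
\label{eq:closed}
\end{equation}
with no Gaussian integral left to compute. As a check, Ref.~\cite{Source} tabulates $(\aeq,r_-,r_+)$ as $(2.36387,0.16441,0.88076)$ for $\lambda=2.2$ and as $(3.21247,0.00576,0.96842)$ for $\lambda=3$. Equation~\eqref{eq:closed} gives $0.260$ and $0.387$ nats, the drops reported there.

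\emph{First-order transition.}---Theorem~1 of Ref.~\cite{Source} assumes that $0<r_-<r_+<1$ are the only maximizers at $\aeq$ and that $\partial_r^2\F<0$ at both. Its conclusions are that they extend to smooth branches, that equilibrium passes from the lower branch to the upper one as $\alpha$ increases through $\aeq$, and that $\pRS$ is continuous with a slope that jumps by $S(r_-)-S(r_+)>0$. We prove all of this in Appendix~\ref{sec:transition}. Besides Eq.~\eqref{eq:tie}, the one observation needed is that maximizing $\F$ at $\alpha>0$ means minimizing $S+G/\alpha$. The load then multiplies only the explicit term, and $S$ cancels when two loads are compared. Hence the overlap cannot decrease with $\alpha$, whatever the shape of $S$.

\emph{Existence of the transition.}---That theorem takes coexistence as a hypothesis. In Appendix~\ref{sec:existence} we show that for $\lambda\geq2.4$ the overlap $r=2/5$ is never a maximizer: at every load, the potential is higher either at $r=0$ or at $r=9/10$. The equilibrium overlap starts at $0$ and eventually exceeds $2/5$, so it must jump across this value. The generalization error drops discontinuously at the same load.

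\section{Discussions}
Once two phases coexist, the direction of the transition and the size of the jump follow from the geometry of the sphere and from the linearity of the potential in the load. The readout determines only whether and where coexistence occurs. The proof therefore carries over to any activation whose RS potential has the form~\eqref{eq:F} with $S$ bounded and continuous, smoothness of $S$ being required only for the smooth branches.

The Fisher-information formula of Ref.~\cite{Source} remains the natural tool for spinodals and message passing, which involve stationary points other than the global maxima. Our existence result does not reach the numerical threshold $\lambda_c\simeq1.944$, and it does not assert that the transition is unique or that the coexisting maxima are nondegenerate. We have also not addressed the validity of the RS formula for the underlying model.

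\appendix
\onecolumngrid

%=====================================================================
\section{Maximizers of the potential and the first-order transition}\label{sec:transition}
%=====================================================================

Here we prove the transition theorem, after recording the routine regularity and compactness facts that make its statement meaningful.

\begin{prop}[Regularity and compactness]\label{prop:reg}
The function $S$ is continuous on $[0,1)$ and smooth on $(0,1)$. At each load the maximizers form a nonempty compact set, which is $\{0\}$ for $\alpha=0$. If $r_n$ is a maximizer at $\alpha_n$ and $\alpha_n\to\alpha$, then every limit point of $(r_n)$ is a maximizer at $\alpha$.
\end{prop}

\begin{proof}
The function $p(\mu,v)=\PP_z[\sin\lambda(\mu+\sqrt v\,z)>0]$ is the convolution of a periodic indicator with a Gaussian. It is thus smooth on $\R\times(0,\infty)$, periodic in $\mu$, and strictly between $0$ and $1$. Hence $K=H_2\circ p$ is smooth and periodic in $\mu$, so each of its derivatives is bounded when $v$ stays in a compact subset of $(0,\infty)$. Each $r$-derivative of $K(\sqrt r\,t,1-r)$ is then bounded by a polynomial in $|t|$, locally uniformly in $r\in(0,1)$. Since also $0\leq K\leq\ln2$, dominated convergence gives both claims on $S(r)=\E_tK(\sqrt r\,t,1-r)$.

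As noted in Ref.~\cite{Source}, any $r$ with $G(r)>\alpha\ln2$ has $\F(r;\alpha)<-\alpha\ln2\leq\F(0;\alpha)$. This settles $\alpha=0$, and for bounded loads it confines the maximization to a fixed compact subinterval of $[0,1)$. The remaining claims follow from the joint continuity of $\F$.
\end{proof}

\begin{thm}[First-order transition]\label{thm:main}
Let $\lambda>0$, let $\aeq$ be a load with more than one maximizer, and let $r_-<r_+$ be the smallest and the largest of them.
\begin{enumerate}
\item[(i)] The maximizers at load $\alpha$ tend to $r_-$ as $\alpha\uparrow\aeq$ and to $r_+$ as $\alpha\downarrow\aeq$. Thus the equilibrium overlap jumps by $r_+-r_->0$.
\item[(ii)] The free entropy $\pRS$ is continuous. Its left and right derivatives at $\aeq$ are $-S(r_-)$ and $-S(r_+)$, and, with $\mathcal I_\lambda=-S/2$,
\begin{equation}
\partial_\alpha\pRS\big|_{\aeq^+}-\partial_\alpha\pRS\big|_{\aeq^-}
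=2\bigl(\mathcal I_\lambda(r_+)-\mathcal I_\lambda(r_-)\bigr)
=S(r_-)-S(r_+)
=\frac{G(r_+)-G(r_-)}{\aeq}>0.
\label{eq:jump}
\end{equation}
\item[(iii)] If moreover $r_->0$ and $\partial_r^2\F(r_\pm;\aeq)<0$, then $r_\pm$ extend to smooth branches $r_\pm(\alpha)$ of nondegenerate local maxima on an open interval around $\aeq$. On this interval, the unique maximizer is $r_-(\alpha)$ for $\alpha<\aeq$ and $r_+(\alpha)$ for $\alpha>\aeq$.
\end{enumerate}
\end{thm}

\begin{proof}
By Proposition~\ref{prop:reg}, $\aeq>0$. Let $r$ and $r'$ be maximizers at loads $0<\alpha\leq\alpha'$. The two inequalities $\F(r';\alpha')\geq\F(r;\alpha')$ and $\F(r;\alpha)\geq\F(r';\alpha)$ read
\begin{equation}
\frac{G(r')-G(r)}{\alpha'}\;\leq\;S(r)-S(r')\;\leq\;\frac{G(r')-G(r)}{\alpha}.
\label{eq:compare}
\end{equation}

(i) If $\alpha<\alpha'$, the outer terms of Eq.~\eqref{eq:compare} force $G(r')\geq G(r)$, that is, $r'\geq r$. The maximizers at loads below $\aeq$ are therefore at most $r_-$. Their limit points as $\alpha\uparrow\aeq$ are maximizers at $\aeq$, and so equal $r_-$. In the same way, the maximizers at loads above $\aeq$ are at least $r_+$ and tend to $r_+$.

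(ii) For $0\leq\alpha<\alpha'$, the same two inequalities can be written as
\begin{equation}
-S(r)\;\leq\;\frac{\pRS(\alpha')-\pRS(\alpha)}{\alpha'-\alpha}\;\leq\;-S(r').
\label{eq:slope}
\end{equation}
Since $S$ is bounded, $\pRS$ is continuous. Take $(\alpha',r')=(\aeq,r_-)$ and let $\alpha\uparrow\aeq$. By (i), both bounds tend to $-S(r_-)$, which is thus the left derivative. Taking $(\alpha,r)=(\aeq,r_+)$ and $\alpha'\downarrow\aeq$ gives the right derivative $-S(r_+)$. Finally, Eq.~\eqref{eq:compare} with $\alpha=\alpha'=\aeq$ and $(r,r')=(r_-,r_+)$ is the last equality in Eq.~\eqref{eq:jump}, and $G(r_+)>G(r_-)$ gives the sign.

(iii) Apply the implicit function theorem to $\partial_r\F=0$ at $(r_\pm,\aeq)$. It gives open neighborhoods $U_\pm\subset(0,1)$ of $r_\pm$ that, for $\alpha$ near $\aeq$, each contain exactly one stationary point $r_\pm(\alpha)$. These points depend smoothly on $\alpha$, and satisfy $\partial_r^2\F<0$ by continuity. By (i), every maximizer at a load slightly below $\aeq$ lies in $U_-$; being stationary, it equals $r_-(\alpha)$. Likewise, every maximizer at a load slightly above $\aeq$ equals $r_+(\alpha)$.
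\end{proof}

\begin{remark}
Theorem~1 of Ref.~\cite{Source} is the case of exactly two maximizers, both interior and nondegenerate. In that case $\pRS$ agrees with the smooth function $\F(r_\pm(\alpha);\alpha)$ on the corresponding side of $\aeq$, so the one-sided derivatives in Eq.~\eqref{eq:jump} are also the one-sided limits of $\partial_\alpha\pRS$. The use of the implicit function theorem, and with it the need for smoothness of $S$, is common to both proofs. No derivative of $S$ has been computed here, and the argument is equally valid for a nonmonotone $S$.
\end{remark}

%=====================================================================
\section{Coexistence at high frequency}\label{sec:existence}
%=====================================================================

We now show that the hypothesis of Theorem~\ref{thm:main} is met for all $\lambda\geq2.4$. This complement is not used in Appendix~\ref{sec:transition}. Write
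\begin{equation}
m(r,t)=2\psi(r,t)-1,\qquad C(r)=\E_t\,m(r,t)^2=1-2\varepsilon(r),\qquad D(r)=\ln2-S(r).
\end{equation}
The series~\eqref{eq:Cseries} below is the one found for the generalization error in Ref.~\cite{Source}; we include its derivation for completeness.

\begin{prop}[Growth of the label correlation]\label{prop:C}
One has $C(0)=0$, and for $0<a<b<1$ and $0\leq r<1$,
\begin{equation}
C(b)\geq\ee^{\lambda^2(b-a)}\,C(a)>0,\qquad\qquad \tfrac12\,C(r)\leq D(r)\leq C(r)\ln2.
\label{eq:CD}
\end{equation}
\end{prop}

\begin{proof}
The square wave has the Fourier series $\frac4\pi\sum_j j^{-1}\sin(j\lambda h)$, where $j$ runs over the odd positive integers. Gaussian smoothing with variance $1-r$ multiplies the $j$th coefficient by $\ee^{-j^2\lambda^2(1-r)/2}$, so that
\begin{equation}
m(r,t)=\frac4\pi\sum_{j\ \rm odd}\frac{\ee^{-j^2\lambda^2(1-r)/2}}{j}\,\sin\bigl(j\lambda\sqrt r\,t\bigr),
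\end{equation}
absolutely and uniformly in $t$. Squaring, and using $\E_t[\sin(At)\sin(Bt)]=\ee^{-(A^2+B^2)/2}\sinh(AB)$, we get
\begin{equation}
C(r)=\frac{16}{\pi^2}\sum_{j,k\ \rm odd}\frac{\ee^{-\lambda^2(j^2+k^2)/2}}{jk}\,\sinh\bigl(jk\lambda^2r\bigr).
\label{eq:Cseries}
\end{equation}
All terms vanish at $r=0$ and are positive for $r>0$. For $x=jk\lambda^2\geq\lambda^2$, the function $\ee^{-xr}\sinh(xr)=(1-\ee^{-2xr})/2$ increases with $r$. Each term therefore grows by a factor of at least $\ee^{\lambda^2(b-a)}$ between $a$ and $b$, which proves the first bound. The second follows by averaging the Taylor series
\begin{equation}
\ln2-H_2\Bigl(\frac{1+m}{2}\Bigr)=\sum_{n\geq1}\frac{m^{2n}}{2n(2n-1)},\qquad |m|\leq1,
\end{equation}
whose first term is $m^2/2$ and whose coefficients are positive with sum $\ln2$.
\end{proof}

\begin{thm}[Existence of the transition]\label{thm:exist}
For every $\lambda\geq2.4$ there is a load $\aeq>0$ whose smallest and largest maximizers satisfy $r_-<2/5<r_+$. At this load, conclusions (i) and (ii) of Theorem~\ref{thm:main} hold, and the generalization error drops from $\varepsilon(r_-)$ to $\varepsilon(r_+)<\varepsilon(r_-)$.
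\end{thm}

\begin{proof}
Let $a=2/5$, $b=9/10$ and $\rho=G(b)/G(a)>1$. Then
\begin{equation}
2\rho\ln2=2\ln2\;\frac{\ln10-0.9}{\ln(5/3)-0.4}<1.387\times\frac{1.403}{0.1108}<17.6=20\times0.88<\ee^{3}\,\ee^{-0.12}\leq\ee^{\lambda^2(b-a)}.
\end{equation}
Proposition~\ref{prop:C} shows that $C$ is increasing, and gives
\begin{equation}
D(b)\geq\tfrac12\,\ee^{\lambda^2(b-a)}\,C(a)>\rho\,C(a)\ln2\geq\rho\max_{0\leq r\leq a}D(r).
\label{eq:gain}
\end{equation}
The maximizers of $\F$ are those of $f(r;\alpha)=\F(r;\alpha)+\alpha\ln2=\alpha D(r)-G(r)$, and $f(0;\alpha)=0$. Suppose that $a$ is a maximizer at some load $\alpha$. Then $\alpha>0$ and $f(a;\alpha)\geq0$, and Eq.~\eqref{eq:gain} yields
\begin{equation}
f(b;\alpha)>\rho\,f(a;\alpha)\geq f(a;\alpha),
\end{equation}
a contradiction. So $a$ is never a maximizer.

Consider the set of loads that have a maximizer in $[0,a]$, and the set of those that have one in $[a,1)$. By Proposition~\ref{prop:reg}, both are closed and together they cover $[0,\infty)$. The first contains $0$. The second contains all large loads, because $D(b)>\max_{[0,a]}D$ by Eq.~\eqref{eq:gain}. Since $[0,\infty)$ is connected, the two sets have a common point $\aeq$. As $a$ is not a maximizer, $r_-<a<r_+$ there, and Theorem~\ref{thm:main} applies. Finally, $\varepsilon=(1-C)/2$ is continuous on $[0,1)$ by dominated convergence, and strictly decreasing by Proposition~\ref{prop:C}.
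\end{proof}

\twocolumngrid

\end{document}
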